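# Deciding Morality of Graphs with Two Chordless Cycles is $\mathcal{NP}$-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph of associations can be explained by a directed acyclic graph (dag) only if it is the moral graph of one. Every chordal graph is moral, while for general graphs the question is $\mathcal{NP}$-complete. We show that it is polynomial for graphs with one chordless cycle and $\mathcal{NP}$-complete for graphs with exactly two. It is also $\mathcal{NP}$-complete for graphs that become chordal when one edge is deleted, and for graphs that become chordal when one edge is added. All three hardness results hold for graphs of bounded linear clique-width. More generally, we determine the complexity for every fixed choice of the subgraph induced by the vertices of the chordless cycles.

## 1 INTRODUCTION

An analyst who tests each pair of variables for dependence, holding all the others fixed, obtains an undirected graph $G$. If the data come from a dag model and show no accidental independencies, then $G$ is the moral graph of that dag. Before looking for a causal explanation it is therefore natural to ask whether $G$ is the moral graph of any dag.

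The obstacles to such an explanation are the chordless cycles of length at least four, or *holes*. A graph without holes is always moral, and Pearl and Wermuth [8] gave several conditions for morality in terms of holes and the cliques that touch them. Verma and Pearl [10] proved that the general problem is $\mathcal{NP}$-complete. Li, Korb and Allison [6] modified their reduction so that it produces graphs of maximum degree five. Moral graphs have also been studied under the name of phylogeny graphs [9].

The reduction of [10] uses separate holes for each variable of a Boolean formula, so its graphs are far from chordal. This leaves room for the hope that morality is easy to decide when there are only a few holes to explain, or when the graph is within a few edges of a chordal one. The latter kind of restriction was studied for coloring by Cai [1].

This paper shows that two holes are enough to make the problem $\mathcal{NP}$-complete, and so is a single edge added to or deleted from a chordal graph. Unless $\mathcal P=\mathcal{NP}$, neither number can be lowered: we give a simple test for graphs with one hole. The threshold at two holes is part of a dichotomy. Fix the graph $F$ induced by all the vertices that lie on holes. Then morality is $\mathcal{NP}$-complete if $F$ has a clique separator, and polynomial otherwise. The hard instances also have bounded linear clique-width. To our knowledge, hardness was not previously known under a bound on the number of holes, on the distance from chordality, or on the clique-width, even taken one at a time.

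## 2 PRELIMINARIES

**2.1 Definition.** A *family* of a dag consists of a vertex and its parents. The *moral graph* of the dag joins two vertices when some family contains both. An undirected graph is *moral* if it arises in this way. □

**2.2 Definition.** The *hole graph* of $G$ is the subgraph induced by the vertices that lie on holes. $G$ is *chordal* if it has no hole. A *clique separator* of a graph $F$ is a clique $S$, possibly empty, such that $F-S$ is disconnected. A vertex is *simplicial* if its neighbors form a clique. □

Cliques need not be maximal. We write $N[x]$ for the set consisting of $x$ and its neighbors. Dirac [2] proved that a chordal graph is either complete or has two non-adjacent simplicial vertices. Hence, if a clique of a chordal graph is not the whole vertex set, some simplicial vertex lies outside it.

**2.3 Definition.** Let $M$ be a set of edges of $G$, called *marked*. An *elimination* of $(G,M)$ is a sequence of steps $(x_1,Q_1),\dots,(x_k,Q_k)$ such that:

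1. The $x_i$ are distinct vertices, and $Q_i$ is a clique of $G$ containing $x_i$.
2. Every unmarked edge at $x_i$ is *covered* by one of $Q_1,\dots,Q_i$, that is, has both ends in it.

The elimination is *complete* if every vertex occurs as some $x_i$. A clique is allowed to contain vertices eliminated earlier. □

The next lemma restates the elimination kits of [6]. Its form follows the characterization of competition graphs in [3], and the marking of edges goes back to [8].

**2.4 Lemma.** *$G$ is moral iff $(G,\emptyset)$ has a complete elimination.*

**Proof:** Given a dag with moral graph $G$, list children before parents and let $Q_i$ be the family of $x_i$. An edge at $x_i$ lies in the family of $x_i$ or in that of a child of $x_i$, so condition 2 holds.

Conversely, given a complete elimination, let the parents of $x_i$ be the vertices of $Q_i$ that are eliminated after $x_i$. This defines a dag whose families are cliques of $G$. An edge $x_ix_k$ with $i<k$ lies in some $Q_j$ with $j\le i$, and hence in the family of $x_j$. □

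**2.5 Lemma.** *An elimination extends to a complete one if (a) its cliques cover all unmarked edges, or (b) the vertices not yet eliminated induce a chordal graph.*

**Proof:** In case (a), append $(x,\{x\})$ for each remaining $x$. In case (b), repeatedly append a simplicial vertex of the remaining graph, with its closed neighborhood in that graph. Its edges to earlier vertices are already marked or covered. □

**2.6 Definition.** The *linear clique-width* of $G$ is the least number of labels with which $G$ can be built by the following operations: insert one labelled vertex; join all vertices of one label to all vertices of another; change one label into another throughout. It is an upper bound on the clique-width. □

**2.7 Lemma.** *Suppose the vertices of $G$ are listed so that every prefix of the list splits into at most $k$ classes, the members of a class having the same neighbors outside the prefix. Then $G$ has linear clique-width at most $k+1$.*

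**Proof:** Keep one label for each distinct neighborhood outside the current prefix. Insert the next vertex with a spare label and join it to the labels of its earlier neighbors. Then merge labels whose outside neighborhoods have become equal. □

## 3 NECESSARY AND SUFFICIENT CONDITIONS FOR MORALITY

We begin with the tractable cases. Both rest on discarding simplicial vertices.

**3.1 Definition.** Delete simplicial vertices from $G$, one at a time, until the remaining graph $H$ has none. Let $M$ consist of the edges of $H$ whose ends have a common neighbor among the deleted vertices. We call $(H,M)$ a *core* of $G$. □

A core can be found in polynomial time. It contains every hole of $G$, since no vertex of an intact hole is simplicial.

**3.2 Lemma.** *$G$ is moral iff its core has a complete elimination.*

**Proof:** Let $x$ be simplicial in a graph with marked edges. By Lemma 2.4, it suffices to show that deleting $x$ and marking all edges between its neighbors does not affect the existence of a complete elimination.

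A complete elimination of the smaller graph can be preceded by $(x,N[x])$. Conversely, take a complete elimination of the larger graph, drop the step of $x$, and remove $x$ from all other cliques. The dropped clique lies in $N[x]$, so every edge it covered has been deleted or marked. □

**3.3 Lemma.** *Let $(H,M)$ be a core of $G$. If the hole graph $F$ of $G$ is non-empty and has no clique separator, then every vertex of $H$ outside $F$ is adjacent to all other vertices of $H$.*

**Proof:** We use an argument of Lekkerkerker and Boland [5]. Suppose that a vertex $w$ of $H$ outside $F$ is not adjacent to some vertex $x$ of $F$. Let $Y$ be the component of $H-N[w]$ containing $x$, and let $S$ be the set of vertices of $H-Y$ with a neighbor in $Y$. All of $S$ is adjacent to $w$. Two non-adjacent vertices of $S$, a shortest path between them through $Y$, and $w$ would form a hole. Since $w$ lies on no hole, $S$ is a clique.

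Every vertex of $F$ lies in $Y\cup S$, for otherwise $S\cap V(F)$ would separate it from $x$ in $F$. Thus $H-Y$ is chordal. It contains $w\notin S$, so it has a simplicial vertex outside $S$. That vertex has no neighbor in $Y$ and is therefore simplicial in $H$, a contradiction.

So the vertices of $H$ outside $F$ are adjacent to all of $F$. If two of them were non-adjacent, they would form a hole with two non-adjacent vertices of $F$. □

**3.4 Proposition.** *A graph with exactly one hole is moral iff its core has a vertex whose unmarked edges all lie in one clique. This can be tested in polynomial time, whatever the length of the hole.*

**Proof:** The first vertex of a complete elimination of the core $(H,M)$ has the stated property.

Conversely, let $x$ have the property and eliminate it first. The hole has no clique separator, so by Lemma 3.3, $H$ consists of the hole and a clique $K$ adjacent to all of it. If $x$ is on the hole, then $H-x$ is chordal. If $x\in K$, its clique can be enlarged to $K\cup\{a,b\}$ for some edge $ab$ of the hole. Let $c$ be the other neighbor of $b$ on the hole. Then $(b,K\cup\{b,c\})$ is a valid second step, and $H-x-b$ is chordal. In both cases Lemma 2.5(b) applies. □

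**3.5 Example.** Take a 4-cycle $abcd$ and a vertex $z$ adjacent to all of it. Add two more vertices, one adjacent to $z,a$ and one adjacent to $z,b$. In the core, the unmarked edges at $z$ are $zc$ and $zd$, so the graph is moral. If the second new vertex is adjacent to $z,c$ instead, the graph is not moral. □

**3.6 Proposition.** *For graphs $G$ whose hole graph $F$ has no clique separator, morality can be decided in time $f(|V(F)|)\cdot|V(G)|^{O(1)}$, for some computable function $f$.*

**Proof:** We may assume that $F$ is non-empty. Let it have $c$ maximal cliques. By Lemma 3.3 the core also has exactly $c$ maximal cliques.

Given a complete elimination of the core, enlarge each clique to a maximal one, and drop every step whose clique has occurred before. The result is an elimination whose cliques are distinct, maximal, and cover all unmarked edges. Conversely, any such elimination can be completed by Lemma 2.5(a).

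There are at most $3\cdot c!$ sequences $Q_1,\dots,Q_k$ of distinct maximal cliques. For each sequence that covers all unmarked edges, and each $i$, list the vertices of $Q_i$ whose unmarked edges are covered by $Q_1,\dots,Q_i$. Choosing distinct vertices $x_i$ from these lists is a bipartite matching problem. □

## 4 AN ORDERING PROBLEM

When the hole graph has a clique separator, the core can contain a long row of cliques between the two sides. We will use this row to encode the following problem.

**4.1 Definition.** A *token system* consists of *items* $1,\dots,N$, where $N\ge1$, a set $T$ of at least $N$ *tokens*, and a *requirement* $A_t\subseteq\{1,\dots,N\}$ for each token $t$. The *surplus* of a set $I$ of items is
$$\sigma(I)=|\{t\in T:A_t\subseteq I\}|-|I|.$$
An ordering of the items is *feasible* if all its initial segments have non-negative surplus. □

With exactly $N$ tokens, this asks whether a 0–1 matrix can be made triangular by permuting its rows and columns independently. Fertin, Rusu and Vialette [4] proved that problem $\mathcal{NP}$-complete. To control clique-width we need hardness for systems of a special shape.

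**4.2 Definition.** A token system is *narrow* if, for every $p$, the items $1,\dots,p$ can be split into at most three classes so that each requirement not contained in $\{1,\dots,p\}$ contains all or none of each class. □

**4.3 Lemma.** *It is $\mathcal{NP}$-hard to decide whether a narrow token system has a feasible ordering.*

**Proof:** We reduce from Independent Set. The idea of using chains of alternating costs and refunds that compete for one budget is adapted from Monien and Sudborough [7].

Let a graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_{m-1}$ be given, together with $1\le k\le n$. Put $e_m=\emptyset$. Let $a_{ij}=1$ if $i\in e_j$, and $a_{ij}=0$ otherwise. A set $P$ is independent iff $\sum_{i\in P}a_{ij}\le1$ for all $j$. For $1\le i\le n$ and $1\le j\le m$ define
$$\beta=2km+n+1,\qquad h_j=\beta-kj,\qquad v_{i0}=0,\qquad v_{ij}=j+a_{ij}.$$
Then $h_j\ge1$ and $0=v_{i0}\le v_{i1}\le\dots\le v_{im}=m$.

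The items form disjoint non-empty blocks $C$, $C'$ and $B_{ij}$, of sizes
$$|C|=\beta-km+1,\qquad |C'|=k(m+1),\qquad |B_{ij}|=h_j+v_{ij}-v_{i,j-1}.$$
Note that $|C|+|C'|=\beta+k+1$. Write $B_i^j=B_{i1}\cup\dots\cup B_{ij}$, with $B_i^0=\emptyset$, and call $B_i=B_i^m$ the $i$th *chain*. The tokens are:

1. $\beta$ tokens with empty requirement.
2. $h_j$ tokens with requirement $B_i^j$, for each $i$ and each $j\ge1$.
3. $m+1$ tokens with requirement $B_i\cup C$, for each $i$.
4. $N$ tokens with requirement $C\cup C'$, where $N$ is the number of items.

The system has polynomial size. Number the items in the order $C,C',B_{11},\dots,B_{1m},B_{21},\dots,B_{nm}$. Given $p$, split the items up to $p$ into those in $C$, those in whichever of $C',B_1,\dots,B_n$ contains $p$ (if any), and the rest. A requirement that extends beyond $p$ contains all or none of each of the first two classes, and none of the third. So the system is narrow.

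Let $d_i(I)$ be $|I\cap B_i|$ minus the number of tokens of type 2 whose requirement lies in $I\cap B_i$. Since $|B_i^j|=h_1+\dots+h_j+v_{ij}$, we have:

- (a) If $B_i^j\subseteq I$, then $d_i(I)\ge v_{ij}$, with equality when $I\cap B_i=B_i^j$. In particular $d_i(I)\ge0$ always.
- (b) If $I$ misses exactly one item of $B_i^j$, then $d_i(I)\ge v_{ij}+h_j-1$.
- (c) If $B_i^{j-1}\subseteq I\cap B_i\subsetneq B_i^j$, then $d_i(I)\le v_{ij}+h_j-1$.

Let $g_i(I)=m+1$ if $B_i\cup C\subseteq I$, and $g_i(I)=0$ otherwise. Whenever $I$ does not contain $C\cup C'$,
$$\sigma(I)=\beta-|I\cap(C\cup C')|+\sum_{i=1}^n\bigl(g_i(I)-d_i(I)\bigr).\tag{1}$$
By (a), the $i$th summand is $1$ if $B_i\cup C\subseteq I$, and is at most $0$ otherwise.

Suppose that $P$ is an independent set of size $k$. List the blocks $B_{ij}$ with $i\in P$, one after another, in order of increasing $j$. Then list $C$, then $C'$, and then everything else. Let $I$ be a proper initial segment. If the next item belongs to one of the blocks $B_{ij}$ with $i\in P$, then (a) and (c) give
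$$\sigma(I)\ge\beta-\sum_{i\in P}v_{ij}-(h_j-1)=1-\sum_{i\in P}a_{ij}\ge0.$$
If it belongs to $C$, then $\sigma(I)\ge\beta-(|C|-1)-km=0$. If it belongs to $C'$, then $\sigma(I)\ge\beta-(\beta+k)+k=0$. All later initial segments contain the requirement of the $N$ tokens of type 4. The ordering is therefore feasible.

Conversely, take a feasible ordering. Let $I^*$ be its longest initial segment not containing $C\cup C'$. It contains exactly $\beta+k$ items of $C\cup C'$, so by (1) it contains at least $k$ whole chains. Let $P$ index $k$ of them.

Fix $j\ge1$, and let $I$ be the longest initial segment not containing $\bigcup_{i\in P}B_i^j$. Then $I\subseteq I^*$, so (1) applies. Also, $I$ misses exactly one item of this union, say in chain $i_0$. By (b), the summand for $i_0$ is at most $-(v_{i_0j}+h_j-1)$. If $C\subseteq I$, we would have
$$\sigma(I)\le\beta-|C|+n-(h_j-1)=km+kj+n-\beta<0.$$
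Hence $C\not\subseteq I$ and all $g_i(I)$ vanish. Now (a) and (b) give
$$0\le\sigma(I)\le\beta-\sum_{i\in P}v_{ij}-(h_j-1)=1-\sum_{i\in P}a_{ij}.$$
As $j$ was arbitrary, $P$ is independent. □

## 5 COMPLEXITY ANALYSIS

**5.1 Theorem.** *Graph morality is $\mathcal{NP}$-complete on each of the following classes:*

1. *Graphs whose hole graph is isomorphic to $F$, where $F$ is any fixed graph that has a clique separator and has every vertex on a hole.*
2. *Graphs with exactly two holes, both of length four.*
3. *Graphs that become chordal when one edge is deleted.*
4. *Graphs that become chordal when one edge is added.*

*This remains true when the linear clique-width is at most $2|V(F)|+20$ in case 1, and at most $32$ in cases 2–4.*

**Proof:** A dag is a certificate of morality, so the problem is in $\mathcal{NP}$. For hardness we use a single reduction from the problem of Lemma 4.3, with a fixed graph as a parameter.

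Call a graph $F$ with a partition $V(F)=X_1\cup S\cup X_2$ a *frame* if $X_1$ and $X_2$ are non-empty, $F$ has no simplicial vertex, and every vertex of $S$ has two non-adjacent neighbors outside $S$.

The proof has six parts. The first builds a graph $G$ from a frame and a token system. The second derives constraints on the eliminations of $G$. The third and fourth show that $G$ is moral iff the system has a feasible ordering. The fifth bounds the width of $G$, and the sixth chooses a frame for each of the four classes.

### 5.1.1 Construction

The vertices of $G$ are:

1. The *base vertices*. These are the vertices of $F$ and new vertices $l_j,y_j,r_j$ for $0\le j\le N+1$. Let $U$ be the set of base vertices.
2. The tokens $t\in T$.
3. A set $Z$ of $|U|^2$ further vertices.
4. A *marker* $u^*$ for each $u\in U$.

Every vertex other than a marker is assigned a closed interval:

| Vertex | Interval |
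|---|---|
| $y_j$ | $[2j,\ 2j+1]$ |
| $l_j$ | $[-1,\ 2j]$ |
| $r_j$ | $[2j+1,\ 2N+4]$ |
| a token | $[2,\ 2N+1]$ |
| a vertex of $S\cup Z$ | $[-1,\ 2N+4]$ |
| a vertex of $X_1$ | the point $-1$ |
| a vertex of $X_2$ | the point $2N+4$ |

The edges of $G$ are given by four rules:

1. Two vertices of $F$ are adjacent iff they are adjacent in $F$.
2. Two non-markers, not both in $F$, are adjacent iff their intervals meet.
3. For $1\le j\le N$, the neighbors of $y_j^*$ are $y_j$ and the tokens $t$ with $j\notin A_t$.
4. For every other $u\in U$, the neighbors of $u^*$ are $u$ and the neighbors of $u$ in $T\cup Z$.

The construction takes polynomial time. Since $T\cup Z$ is a clique, every marker is simplicial. The vertices $y_j$ are pairwise non-adjacent, and $l_j,r_j$ are non-adjacent neighbors of $y_j$.

### 5.1.2 Constraints

Suppose that $G$ is moral, and fix a complete elimination of $(G,\emptyset)$. Call the markers, the tokens and $y_1,\dots,y_N$ *inner*. Call the vertices of $X_1\cup X_2\cup\{y_0,y_{N+1}\}$ *remote*. Let $x$ be the first vertex in the elimination that is not inner. We claim that $x\in Z$.

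The clique of a marker contains at most one base vertex. The clique of any other inner vertex contains no remote vertex, since the interval of that inner vertex lies in $[2,2N+1]$. Hence no step before that of $x$ covers an edge between a remote vertex and another base vertex.

Now every base vertex $w$ that is not inner has two edges of this kind whose other ends are non-adjacent:

1. If $w\in X_1\cup X_2$, use the fact that $w$ is not simplicial in $F$.
2. If $w\in S$, use two non-adjacent neighbors in $X_1\cup X_2$.
3. If $w=l_j$, use $y_0$ and any vertex of $X_1$.
4. If $w=r_j$, use $y_{N+1}$ and any vertex of $X_2$.
5. If $w=y_j$ with $j\in\{0,N+1\}$, use $l_j$ and $r_j$.

If $x$ were such a vertex, its own clique would have to cover both edges, which is impossible. So $x\in Z$.

Consider now only the steps before that of $x$. Say that an item $j$ is *opened* at the first of these steps, if any, at which a non-marker is eliminated with a clique containing $y_j$. Until item $j$ is opened, the only clique that can have contained $y_j$ is that of $y_j^*$. Therefore the following edges remain uncovered until then:
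$$y_jl_j,\qquad y_jr_j,\qquad y_jx,\qquad y_jt\ \text{ for each token } t \text{ with } j\in A_t.\tag{2}$$

Three constraints follow.

- (i) *Items are opened only by tokens, and each token opens at most one item.* The vertex $y_j$ cannot open $j$, because by (2) its clique would contain both $l_j$ and $r_j$. The rest follows because no clique contains two of $y_1,\dots,y_N$.
- (ii) *If a token $t$ opens an item, then every item of $A_t$ is opened at that step or earlier.* Indeed, all edges at $t$ must be covered by then.
- (iii) *At least $N-1$ items are opened.* By (2), the clique of $x$ must contain $y_j$ for every unopened item $j$.

### 5.1.3 Morality implies Feasibility

List the opened items $j_1,j_2,\dots$ in the order of their opening, followed by the unopened item if there is one. Let $p<N$. By (i) and (iii), the items $j_1,\dots,j_p$ are opened by $p$ distinct tokens. By (ii), the requirements of these tokens lie in $\{j_1,\dots,j_p\}$. So every proper initial segment has non-negative surplus. The set of all items does too, since $|T|\ge N$.

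### 5.1.4 Feasibility implies Morality

Let $j_1,\dots,j_N$ be a feasible ordering. Choose distinct tokens $t_1,\dots,t_N$ with $A_{t_p}\subseteq\{j_1,\dots,j_p\}$. This can be done greedily, since at least $p$ tokens qualify at stage $p$.

First eliminate every marker $u^*$ with the clique $N[u^*]$. The clique of $l_1^*$ covers all edges within $T\cup Z$. The only edges that remain uncovered are those within $U$, the edges $ty_j$ with $t\in T$ and $j\in A_t$, and the edges $zy_j$ with $z\in Z$ and $1\le j\le N$.

Next, for $p=1,\dots,N$, eliminate $t_p$ with the clique $T\cup Z\cup\{y_{j_p}\}$. These steps are valid by the choice of $t_p$. After them, only edges within $U$ are uncovered.

Finally, for each edge $uu'$ within $U$, eliminate a fresh vertex $z\in Z$ with the clique $\{z,u,u'\}$. There are enough vertices in $Z$, and all their edges are already covered. Now every edge of $G$ is covered, so $G$ is moral by Lemmas 2.5(a) and 2.4.

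### 5.1.5 Width

Suppose that the token system is narrow. Let *group* $j$ consist of $l_j,y_j,r_j$ and their three markers. List the vertices of $G$ as follows:

1. The tokens with empty requirement.
2. For $p=1,\dots,N$: group $p$, followed by the tokens whose requirement has largest item $p$.
3. The set $Z$.
4. The remaining $2|V(F)|+12$ vertices.

We count classes as in Lemma 2.7. A prefix ending in phase 1 forms a single class.

Consider a prefix ending in round $p$ of phase 2. Group $p$ contributes at most six classes. As $j$ ranges over $1\le j<p$, the vertices $l_j$ all have the same unlisted neighbors, as the intervals show. The same holds for the $y_j$, for the $r_j$, and for the markers $l_j^*,r_j^*$ taken together. This gives four classes. No unlisted token has its requirement inside $\{1,\dots,p-1\}$, so by narrowness the markers $y_j^*$ with $1\le j<p$ form at most three classes. Lastly, tokens differ only in their adjacency to $y_1^*,\dots,y_N^*$, and a listed token is adjacent to all of these that are unlisted. So the listed tokens form one class. The total is at most $14$.

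At the end of phase 2, group $N$ can be counted with the earlier groups, and $y_1^*,\dots,y_N^*$ have no unlisted neighbors. This leaves at most six classes. Phase 3 adds one class, and phase 4 adds at most one per vertex. Every prefix thus has at most $2|V(F)|+19$ classes. By Lemma 2.7, the linear clique-width of $G$ is at most $2|V(F)|+20$.

### 5.1.6 Choice of the Frame

The construction of Section 5.1.1 can be applied to any partitioned graph $F$, whether or not it is a frame. Adding or deleting an edge of $F$ adds or deletes just that edge in $G$. We first prove the following:

($*$) *If $S$ is a clique of $F$ and no edge joins $X_1$ to $X_2$, then the holes of $G$ are exactly the holes of $F$.*

Since $F$ is an induced subgraph of $G$, its holes are holes of $G$. Markers are simplicial and lie on no hole, so we ignore them. The set $K=S\cup Z\cup\{l_0,\dots,l_{N+1}\}$ is a clique, and it contains all neighbors of $X_1$ outside $X_1$. A hole stays connected when a clique is removed from it, so a hole meeting $X_1$ lies in $X_1\cup K$. Each vertex of $K\setminus S$ is adjacent to all other vertices of $X_1\cup K$, and so cannot be on that hole. The hole therefore lies in $F$. The same argument, with the $r_j$, applies to holes meeting $X_2$. The non-markers outside $X_1\cup X_2$ induce an interval graph, which has no hole. This proves ($*$).

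For case 1, let $S$ be an inclusion-minimal clique separator of $F$. Let $X_1$ be one component of $F-S$, and let $X_2$ be the union of the others. By minimality, each vertex of $S$ has a neighbor in every component, and so has two non-adjacent neighbors outside $S$. No vertex of $F$ is simplicial, since each lies on a hole. Thus we have a frame, and by ($*$) the hole graph of $G$ is $F$.

Case 2 is case 1 with $F$ the $2\times3$ grid. This graph has six vertices and exactly two holes, which are 4-cycles. Their common edge is a clique separator.

For cases 3 and 4, let $F$ be the 4-cycle $abcd$. In case 3 take the frame $X_1=\{b\}$, $S=\{a\}$, $X_2=\{c,d\}$. Applying ($*$) to the chordal graph $F-bc$ shows that $G-bc$ is chordal. In case 4 take the frame $X_1=\{b\}$, $S=\{a,c\}$, $X_2=\{d\}$. Applying ($*$) to the chordal graph $F+ac$ shows that $G+ac$ is chordal. □

Together with Propositions 3.4 and 3.6, the theorem gives two complete classifications.

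**5.2 Corollary.** *For graphs with at most $h$ holes, morality is decidable in polynomial time if $h\le1$, and is $\mathcal{NP}$-complete for every fixed $h\ge2$. For graphs with a fixed hole graph $F$, it is decidable in polynomial time if $F$ has no clique separator, and is $\mathcal{NP}$-complete otherwise.* □

**5.3 Example.** Take the frame of case 2, items $1,2$ and tokens $s,t$. If $A_s=A_t=\{1,2\}$, then either item alone has surplus $-1$, and $G$ is not moral. If $A_s$ is changed to $\{1\}$, the ordering $1,2$ is feasible, and $G$ is moral. The two graphs have the same two holes. They differ only in the edge $sy_2^*$, neither end of which lies on a hole. □

## References

[1] L. Cai. Parameterized complexity of vertex colouring. *Discrete Applied Mathematics* 127 (2003), 415–429.

[2] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25 (1961), 71–76.

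[3] R. D. Dutton and R. C. Brigham. A characterization of competition graphs. *Discrete Applied Mathematics* 6 (1983), 315–317.

[4] G. Fertin, I. Rusu and S. Vialette. Obtaining a triangular matrix by independent row-column permutations. In *Algorithms and Computation (ISAAC 2015)*, Springer, 2015.

[5] C. G. Lekkerkerker and J. C. Boland. Representation of a finite graph by a set of intervals on the real line. *Fundamenta Mathematicae* 51 (1962), 45–64.

[6] Y. Li, K. Korb and L. Allison. The complexity of morality: checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

[7] B. Monien and I. H. Sudborough. Min Cut is NP-complete for edge weighted trees. *Theoretical Computer Science* 58 (1988), 209–229.

[8] J. Pearl and N. Wermuth. When can association graphs admit a causal interpretation? In *Selecting Models from Data: Artificial Intelligence and Statistics IV*, Springer, 1994.

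[9] F. S. Roberts and L. Sheng. Phylogeny numbers. *Discrete Applied Mathematics* 87 (1998), 213–228.

[10] T. S. Verma and J. Pearl. Deciding morality of graphs is NP-complete. In *Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence*, 1993, 391–399. arXiv:1303.1501.
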